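\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\St}{\mathbb O_{n,K,+}}
\newcommand{\Par}{\mathcal P_{n,K}}
\newcommand{\PW}{\mathcal T_{n,K}}

\begin{document}
\title{Rounding clustering relaxations onto the non-negative Stiefel manifold, without separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partition of $n$ points into $K$ clusters is encoded by a non-negative matrix $U$ with $K$ orthonormal columns. We show that the semidefinite and spectral relaxations of clustering can be rounded to such a matrix at the price of universal constants, with no assumption on the data. Every feasible point $T$ of the Peng--Wei semidefinite program admits a random partition with $\mathbb E[I-UU^t]\preceq 37(I-T)$, so the integrality gap of this program is at most $37$. On every weighted graph, the projector on the first $K$ Laplacian eigenvectors is within squared Frobenius distance $850(\lambda_1+\dots+\lambda_K)/\lambda_{K+1}$ of a partition matrix. The first result gives a polynomial time oracle inequality for an arbitrary matrix of means. The second gives a dimension-free bound $\lambda_{K+1}\le C\lambda_K$ under non-negative Ricci curvature, which answers a question of Funano and Shioya.
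\end{abstract}

\section{Introduction}

Many clustering methods replace the set of partitions by a larger set of matrices, optimise there, and round the result. Their theory usually starts by assuming that the data contain well separated clusters. The purpose of this paper is to find out what these methods guarantee when that assumption is dropped.

\subsection{Historical background}

Chr\'etien and Guedj \cite{CG} describe clustering as the estimation of $T^*=U^*U^{*t}$, where $U^*$ lies in the non-negative part of the Stiefel manifold. They observe that the analyses of semidefinite and spectral relaxations rely on separation, ask for another way of controlling the error, and note the lack of uncertainty quantification for these methods. Their own response is to turn to a generalised Bayesian estimator. We keep their representation and their loss, and return to the relaxations themselves.

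The standard semidefinite program (SDP) for $K$-means is due to Peng and Wei \cite{PW}. It recovers planted clusters, exactly or partially, when they are far enough apart \cite{ABC,MVW,Roy,GV}, and it has a non-negative Burer--Monteiro version \cite{ZCYZ}. It is also used to certify a given clustering \cite{MV,MZ}. We know of no earlier bound, uniform in $n$ and $K$, on the ratio between the $K$-means optimum and the value of the SDP. The $2$-approximation in \cite{PW} solves a reduced $K$-means problem exactly, in time exponential in $K$, and does not bound this ratio.

Constant bounds are known for a different relaxation, the facility location linear program \cite{JV,ANSW}; see \cite{CCG,ACC} for recent approximation algorithms and \cite{CH} for orthogonal non-negative factorisation. In that program a point can be assigned to a centre only to the extent that the centre is open. The corresponding constraint $T_{ij}\le T_{jj}$ is absent from the SDP.

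For spectral clustering, practitioners choose $K$ so that $\lambda_{K+1}$ is much larger than $\lambda_K$ \cite{vL}. The structure theorems of \cite{PSZ,MS} need more, namely a partition whose conductances are small compared with $\lambda_{K+1}$. Results which assume only a gap in the spectrum go back to Davies \cite{Dav}, and those we know of involve factors growing with $K$ \cite{LOT,DPRS}. Closest in spirit to ours is the lemma of Kwok et al.\ \cite{KLLOT}, which approximates a single real function by a function with $O(K)$ values, with an error governed by its energy divided by $\lambda_K$.

\subsection{Our contribution}

Theorem \ref{thm:sdp} rounds any feasible point of the SDP to exactly $K$ clusters, losing a constant factor in the semidefinite order. The rounding does not look at the data, so its guarantee applies to the unobserved means as well. Theorem \ref{thm:stat} draws from this an oracle inequality, together with simultaneous confidence intervals for the loss of all clusterings. Our second main result is Theorem \ref{thm:gap}, which justifies the eigengap rule with a constant independent of $K$. Theorem \ref{thm:ratio} applies it to a question in spectral geometry.

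The results are stated in Section \ref{sec:main}. Section \ref{sec:algo} describes the algorithm and Section \ref{sec:ex} gives examples. The remaining sections contain the proofs. We have not optimised the constants, and we do not improve the approximation ratio of $K$-means itself. The question of \cite{CG} on local minimisers of the rank $K$ factorisation is not addressed.

\subsection{Notation}

We write $\Vert\cdot\Vert$ for Euclidean, Hilbert and operator norms, $\Vert\cdot\Vert_F$ for the Frobenius (Hilbert--Schmidt) norm, and $\langle A,B\rangle=\tr(A^tB)$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $x_+=\max(x,0)$. The indicator of a set $B$ is $1_B$, and $1$ is the all-ones vector. The set of non-negative $n\times K$ matrices with orthonormal columns is $\St$. Throughout, $1\le K<n$. Running times count exact arithmetic operations, square roots, exponentials and spectral decompositions.

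\section{Rounding onto the non-negative Stiefel manifold}\label{sec:main}

\subsection{Model}

The data are the columns $x_1,\dots,x_n$ of a matrix $X\in\R^{d\times n}$. In Theorem \ref{thm:stat} we will write $X=M+E$, where $M$ is an arbitrary deterministic matrix and $E$ is noise. The mixture model of \cite{CG} is the case where $M$ has at most $K$ distinct columns. Elsewhere there is no statistical model.

\subsection{Ideal solution and its relaxation}

A partition $G=\{B_1,\dots,B_K\}$ of $\{1,\dots,n\}$ is represented by
\[
U_G=\big[\,|B_1|^{-1/2}1_{B_1},\dots,|B_K|^{-1/2}1_{B_K}\big]\in\St .
\]
Let $\Par$ be the set of these matrices, and put
\[
\cR_X(T)=\tr\big(X(I-T)X^t\big).
\]
The $K$-means cost of $G$ is $\Vert X-XU_GU_G^t\Vert_F^2=\cR_X(U_GU_G^t)$. The Peng--Wei SDP minimises $\cR_X$ over
\[
\PW=\{T\succeq0:\ T_{ij}\ge0\ \text{for all }i,j,\quad T1=1,\quad \tr T=K\}.
\]
Every $T\in\PW$ is symmetric and stochastic, and hence satisfies $T\preceq I$.

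\subsection{A rounding theorem}

\begin{theorem}\label{thm:sdp}
Let $T$ be a symmetric $n\times n$ matrix with non-negative entries such that $0\preceq T\preceq I$ and $\tr T\le K$. There is a random matrix $U\in\St$ such that
\begin{equation}\label{eq:main}
\mathbb E\,[I-UU^t]\preceq 37\,(I-T).
\end{equation}
If moreover $T1=1$, then $U$ can be taken in $\Par$. In that case, for $\epsilon\in(0,1]$, a law on $\Par$ satisfying \eqref{eq:main} with $37+\epsilon$ in place of $37$ can be computed from $T$ in time polynomial in $n$ and $1/\epsilon$.
\end{theorem}

In particular, for every data set,
\[
\min_{T\in\PW}\cR_X(T)\ \le\ \min_{U\in\Par}\Vert X-XUU^t\Vert_F^2\ \le\ 37\min_{T\in\PW}\cR_X(T).
\]
The optimal values of the non-negative factorised programs of \cite{ZCYZ} lie between the first two terms. They therefore agree up to a factor $37$ for all ranks $\ge K$.

The matrix $T$ need not come from an optimisation problem. If $L$ is the combinatorial Laplacian of a graph and $\tr e^{-sL}\le K$, the choice $T=e^{-sL}$ gives a random partition into $K$ sets with $\mathbb E[I-UU^t]\preceq37sL$.

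\subsection{An oracle inequality}

Let $\hat T$ minimise $\cR_X$ over $\PW$, and draw $\hat U\in\Par$ from the law given by Theorem \ref{thm:sdp} for $\hat T$, with $\epsilon=1$. Define
\[
r=\min\Big\{K\big(n+\sqrt{nd}\big),\ n\big(\log n+\sqrt{d\log n}\big)\Big\}.
\]

\begin{theorem}\label{thm:stat}
Let $X=M+E$, where $M$ is arbitrary and $E$ has independent $\mathcal N(0,\sigma^2)$ entries. There is a universal constant $C$ such that, for every $u\ge1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:ci}
\sup_{T\in\PW}\Big|\sqrt{\big(\cR_X(T)-\sigma^2d(n-K)\big)_+}-\sqrt{\cR_M(T)}\Big|\le C\sigma\sqrt{ur}.
\end{equation}
On the same event,
\begin{equation}\label{eq:oracle}
\mathbb E\big[\Vert M-M\hat U\hat U^t\Vert_F^2\,\big|\,X\big]\le38\Big(\min_{U\in\Par}\Vert M-MUU^t\Vert_F+2C\sigma\sqrt{ur}\Big)^2.
\end{equation}
\end{theorem}

In the mixture model $M=MT^*$, so the minimum vanishes and the loss is $\Vert M(T^*-\hat U\hat U^t)\Vert_F$, as in \cite{CG}. We bound it by a multiple of $\sigma\sqrt r$, whereas the bound stated there contains a term at least $\Vert E(I-T^*)\Vert_F\approx\sigma\sqrt{d(n-K)}$. The error per point, $\sigma^2r/n$, is at most of the order of the squared separation required in \cite{GV} for balanced clusters. For $d\ge n$ it agrees, up to logarithms, with the squared separation below which low degree polynomials cannot cluster \cite{EGV}.

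The estimator does not use $\sigma$. When $\sigma$ is known, \eqref{eq:ci} gives a confidence interval for the loss of any clustering, however it was selected from the data.

\subsection{The spectral relaxation}

Let $\Omega$ be a finite set with masses $m_i>0$ and symmetric conductances $w_{ij}\ge0$, and let $\cE(f)=\sum_{i<j}w_{ij}(f_i-f_j)^2$. Unit masses give the combinatorial Laplacian, and degrees give the normalised one. We also allow $\Omega$ to be a compact Riemannian manifold, with a measure $m$ of smooth positive density and $\cE(f)=\int\Vert\nabla f\Vert^2dm$. The boundary, if any, carries the Neumann condition.

Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\cE$ on $L^2(m)$, with orthonormal eigenfunctions $\varphi_k$, and let $P$ be the projector on the span of $\varphi_1,\dots,\varphi_K$. For a partition $G$ of $\Omega$, let $\Pi_G$ be the projector on the functions that are constant on each block. With unit masses, $\Pi_G=U_GU_G^t$. Spectral clustering applies $K$-means, with masses $m$, to the embedding $v=(\varphi_1,\dots,\varphi_K)$. The cost of $G$ in that problem is
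\begin{equation}\label{eq:speccost}
\sum_{k\le K}\Vert(I-\Pi_G)\varphi_k\Vert^2=\tr\big(P(I-\Pi_G)\big).
\end{equation}

\begin{theorem}\label{thm:gap}
If $\lambda_{K+1}>0$, there is a partition $G$ of $\Omega$ into $K$ sets of positive mass such that
\[
\tfrac12\Vert P-\Pi_G\Vert_F^2=\tr\big(P(I-\Pi_G)\big)\le425\,\frac{\lambda_1+\dots+\lambda_K}{\lambda_{K+1}}.
\]
\end{theorem}

Any constant factor $K$-means algorithm thus returns a partition with $\Vert P-\Pi_G\Vert_F^2/\Vert P\Vert_F^2=O(\lambda_K/\lambda_{K+1})$, whatever the value of $K$. The structure theorems of \cite{PSZ,MS} have in the numerator the conductances of the blocks of a partition that is assumed to exist. By Ky Fan's principle, their sum is at least $\lambda_1+\dots+\lambda_K$.

A large gap therefore forces clusters, and non-negative curvature rules them out.

\begin{theorem}\label{thm:ratio}
Let $\Omega$ be a compact connected Riemannian manifold whose boundary is empty or convex. Let $dm=e^{-V}d\mathrm{vol}$, with $V$ smooth and $\mathrm{Ric}+\nabla^2V\ge0$. Then $\lambda_{K+1}\le5\cdot10^7\,\lambda_K$ for every $K\ge2$.
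\end{theorem}

Whether consecutive non-zero eigenvalues have a universally bounded ratio was asked by Funano and Shioya \cite{FS}. Liu \cite{Liu} proved $\lambda_{K+1}\le CK^2\lambda_2$, and Funano \cite{Fun} bounded the ratio for convex domains by a power of the dimension. We are not aware of an earlier bound independent of both $K$ and the dimension.

\section{A rounding algorithm}\label{sec:algo}

Consider points $z_1,\dots,z_n$ of a Euclidean space with masses $m_i>0$, and put $D_{ij}=\Vert z_i-z_j\Vert$. A block $B$ has mass $m(B)$ and centroid $c_B$. A partition $G$ has $|G|$ blocks and cost
\[
F(G)=\sum_{B\in G}\sum_{i\in B}m_i\Vert z_i-c_B\Vert^2.
\]
From now on, $\gamma=5/2$.

\subsection{Growing the radii}\label{sec:grow}

This step is a variant of the primal-dual method of Jain and Vazirani \cite{JV}. Using two scales of distance, one to pay for a centre and one to be served by it, is close to an idea of \cite{CCG}.

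Fix $\Lambda>0$ and let a time $\tau$ increase from $0$. Initially no point is \emph{open}. A point $i$ is \emph{active} as long as $D_{ic}>\tau$ for every open point $c$. Its radius $\rho_i$ equals $\tau$ while it is active, and is frozen afterwards. The \emph{load} of $j$ is
\[
\ell_j=\sum_i m_i(\rho_i^2-\gamma^2D_{ij}^2)_+ .
\]
Whenever $\ell_j=\Lambda$ and some active $i$ satisfies $\gamma D_{ij}\le\tau$, open $j$. Points are opened one at a time, and the active set is updated after each opening. When no point is active, assign each point to a nearest open point, and call the resulting partition $G_\Lambda$. Let $G_0$ be the partition into singletons.

\subsection{Reaching exactly $K$ clusters}\label{sec:merge}

This step takes numbers $S>0$ and $\eta\in(0,1]$ such that $|G_{2S}|\le K$. It interpolates between two solutions, as in \cite{JV}, by means of the merges of Ward \cite{Ward}.
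\begin{enumerate}
\item By bisection in $[0,2S]$, find $\Lambda_2<\Lambda_1\le\Lambda_2+\eta S/n$ with $|G_{\Lambda_1}|\le K<|G_{\Lambda_2}|$.
\item Group the blocks of $G_{\Lambda_2}$ according to the centroid of $G_{\Lambda_1}$ nearest to their own centroid.
\item While there are more than $K$ blocks, merge two blocks of a common group, choosing the pair that increases $F$ least.
\item Return the cheaper of this partition and an arbitrary refinement of $G_{\Lambda_1}$ into $K$ blocks.
\end{enumerate}
The bisection only maintains the two inequalities on the number of blocks, so it needs no monotonicity in $\Lambda$.

\subsection{Removing the dependence on the data}\label{sec:mw}

We now run the first two steps on artificial data sets built from $T$. This is the meta-rounding principle of Carr and Vempala \cite{CV}, implemented with matrix multiplicative weights \cite{AK}.

Assume $T1=1$ and put $L=I-T$. Let $N$ be the projector on $\ker L$, and let $L^{-1/2}$ be the square root of the pseudo-inverse. Set
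\[
b=37(1+\eta)^2,\qquad\theta=\frac{\eta^2}{bn},\qquad J=\lceil\eta^{-3}n\log n\rceil.
\]
For $s=1,\dots,J$, do the following.
\begin{enumerate}
\item On the range of $L$, let $W_s$ be $\exp(\theta\sum_{s'<s}Y_{s'})$ divided by its trace. Extend it by zero on $\ker L$.
\item Put $A_s=L^{-1/2}\big(W_s+\frac\eta nI\big)L^{-1/2}+2bnN$.
\item Apply Section \ref{sec:merge} to the columns of $A_s^{1/2}$, with unit masses and $S=\frac{37}2\langle A_s,L\rangle$. Let $U_s\in\Par$ be the result.
\item Put $Y_s=L^{-1/2}(I-U_sU_s^t)L^{-1/2}$.
\end{enumerate}
The output is the uniform law on the list $U_1,\dots,U_J$.

\section{Examples}\label{sec:ex}

\paragraph{Non-negativity is needed in Theorem \ref{thm:sdp}.}
Take three distinct points on a line and $K=2$. The projector $T$ on the span of $1$ and $X^t$ has $\cR_X(T)=0$, while every partition into two blocks has positive cost.

\paragraph{Theorem \ref{thm:gap} is sharp up to its constant.}
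For even $K$, take $K/2$ disjoint paths with masses $(1,\epsilon,1)$ and unit conductances. Each path has eigenvalues $0$, $1$ and $1+2/\epsilon$, so the ratio in the theorem is asymptotic to $K\epsilon/4$ as $\epsilon\to0$. The optimal centres approach the $K$ heavy points, and the squared distance from a light point to the nearest heavy point tends to $1/2$. The optimal cost is therefore also asymptotic to $K\epsilon/4$.

\paragraph{Theorem \ref{thm:gap} is specific to the spectral embedding.}
One might hope that every vector-valued map $f$ has $K$-means cost $O(\cE(f)/\lambda_{K+1})$. Take $\{-1,1\}^d$ with the uniform probability, and normalise $\cE$ so that Walsh functions of degree $j$ have eigenvalue $j$. If $K=\sum_{j<s}\binom dj$ and $f$ is the identity, then $\cE(f)/\lambda_{K+1}=d/s$. The sub-Gaussian bound $\Vert c_B\Vert^2\le2\log(1/m(B))$ shows that the cost is at least $d-2\log K$, which is asymptotic to $d$ for each fixed $s$.

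\section{Proof of Theorem \ref{thm:sdp}}

Call a pair $(\rho,\Lambda)\in\R_+^n\times(0,\infty)$ \emph{admissible} if
\[
|\rho_i-\rho_j|\le D_{ij}\quad\text{for all }i,j,\qquad\sum_im_i(\rho_i^2-\gamma^2D_{ij}^2)_+\le\Lambda\quad\text{for all }j.
\]
We compare such pairs first with partitions and then with the relaxation.

\subsection{Bounding the cost of the partition}

The treatment of points that pay for several centres follows \cite{ANSW}.

\begin{lemma}\label{lem:grow}
The procedure of Section \ref{sec:grow} runs in polynomial time. Its final radii form an admissible pair with $\Lambda$, and
\[
F(G_\Lambda)+\Lambda|G_\Lambda|\le\sum_im_i\rho_i^2.
\]
\end{lemma}

\begin{proof}
The load $\ell_j$ is continuous and non-decreasing. It increases just after time $\tau$ only if some active $i$ has $\gamma D_{ij}\le\tau$, and there is no such $i$ once $j$ is open. The opening rule therefore keeps every load at most $\Lambda$, and open points have load exactly $\Lambda$. An active point $i$ has $\ell_i\ge m_i\tau^2$, so the procedure stops. There are at most $n$ openings, and the loads are affine in $\tau^2$ between these and the times $D_{ij}$, $\gamma D_{ij}$. This gives the running time.

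Let $\mathcal C$ be the set of open points and $\tau_c$ the opening time of $c$. The final radii are
\begin{equation}\label{eq:radii}
\rho_i=\min_{c\in\mathcal C}\max(\tau_c,D_{ic}).
\end{equation}
This is a $1$-Lipschitz function of $z_i$, so $(\rho,\Lambda)$ is admissible.

Suppose that $c'$ is opened after $c$. Just before, some active $i$ had $D_{ic'}\le\tau_{c'}/\gamma$ and $D_{ic}>\tau_{c'}$. Hence
\begin{equation}\label{eq:sep}
D_{cc'}\ge\tfrac35\,\tau_{c'}.
\end{equation}
We claim that, for every $i$,
\begin{equation}\label{eq:budget}
\min_{c\in\mathcal C}D_{ic}^2+\sum_{c\in\mathcal C}(\rho_i^2-\gamma^2D_{ic}^2)_+\le\rho_i^2.
\end{equation}
Let $\mathcal C_i=\{c\in\mathcal C:\gamma D_{ic}<\rho_i\}$ and $k=|\mathcal C_i|$. For $k=0$ the claim follows from \eqref{eq:radii}, and for $k=1$ from $\gamma\ge1$. Let $k\ge2$. By \eqref{eq:radii}, each $c\in\mathcal C_i$ has $\tau_c\ge\rho_i$. Using \eqref{eq:sep},
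\[
\Sigma:=\sum_{c\in\mathcal C_i}D_{ic}^2\ge\frac1k\sum_{\{c,c'\}\subset\mathcal C_i}D_{cc'}^2\ge\frac9{50}(k-1)\rho_i^2.
\]
The left side of \eqref{eq:budget} is at most $k\rho_i^2-(\gamma^2-\frac12)\Sigma$. Since $\frac{23}4\cdot\frac9{50}>1$, the claim follows. Multiplying \eqref{eq:budget} by $m_i$ and summing proves the lemma.
\end{proof}

\subsection{Lower bound on the relaxation}

This is the central step. The Lipschitz property of the radii lets the $2\times2$ minors of $T$ replace the missing constraints $T_{ij}\le T_{jj}$.

\begin{lemma}\label{lem:minor}
Put $p_i=\sqrt{m_i}$. Let $T$ be symmetric, with $Tp=p$ and $0\le T_{ij}\le\sqrt{T_{ii}T_{jj}}$. Every admissible pair satisfies
\[
\sum_im_i\rho_i^2\le\Lambda\tr T+\frac{37}4\sum_{i,j}T_{ij}p_ip_jD_{ij}^2.
\]
\end{lemma}

\begin{proof}
Let $a_{ij}=\sqrt{(\rho_i^2-\gamma^2D_{ij}^2)_+}$. The bound on the loads and the arithmetic-geometric mean inequality give
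\[
\Lambda\tr T\ge\sum_{i,j}T_{jj}m_ia_{ij}^2=\frac12\sum_{i,j}\big(T_{jj}m_ia_{ij}^2+T_{ii}m_ja_{ji}^2\big)\ge\sum_{i,j}T_{ij}p_ip_j\,a_{ij}a_{ji}.
\]
Since $Tp=p$, it follows that
\[
\sum_im_i\rho_i^2-\Lambda\tr T\le\frac12\sum_{i,j}T_{ij}p_ip_j\big(\rho_i^2+\rho_j^2-2a_{ij}a_{ji}\big).
\]
Write $D=D_{ij}$. It suffices to bound the last bracket by $(\gamma^2+(\gamma+1)^2)D^2=\frac{37}2D^2$.

If the smaller radius is at most $\gamma D$, the larger is at most $(\gamma+1)D$, and the bound holds. Otherwise the bracket equals $2\gamma^2D^2+(a_{ij}-a_{ji})^2$. The function $x\mapsto\sqrt{x^2-\gamma^2D^2}$ is increasing and concave on $[\gamma D,\infty)$. Its increment over an interval of length at most $D$ is thus at most its increment over $[\gamma D,(\gamma+1)D]$. Hence $(a_{ij}-a_{ji})^2\le((\gamma+1)^2-\gamma^2)D^2$.
\end{proof}

\subsection{Control of the number of clusters}

\begin{lemma}\label{lem:merge}
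Let $S>0$, and suppose that $\sum_im_i\rho_i^2\le S+\Lambda K$ for every admissible pair. Then the procedure of Section \ref{sec:merge} returns a partition into $K$ blocks of cost at most $2(1+\eta)S$. Consequently $\min_{|G|=K}F(G)\le2S$, and this conclusion also holds when $S=0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:grow},
\begin{equation}\label{eq:lagr}
F(G_\Lambda)+\Lambda(|G_\Lambda|-K)\le S
\end{equation}
for $\Lambda>0$, and this is trivial for $\Lambda=0$. In particular $|G_{2S}|\le K$. Write $F_j$ and $K_j$ for the cost and size of $G_{\Lambda_j}$, and put $a=(K_2-K)/(K_2-K_1)\in(0,1]$. Since $a(K-K_1)=(1-a)(K_2-K)$, inequality \eqref{eq:lagr} yields
\[
\bar F:=aF_1+(1-a)F_2\le S+(\Lambda_1-\Lambda_2)\,a(K-K_1)\le(1+\eta)S.
\]

At any stage of the merging, let $V$ be the increase in cost that would result from merging every group completely, and let $h$ be the number of merges this would take. Initially $h\ge K_2-K_1$. Let $c_j(i)$ be the centroid of the block of $i$ in $G_{\Lambda_j}$. By the choice of the groups, initially
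\[
V\le\sum_im_i\Vert c_2(i)-c_1(i)\Vert^2\le(\sqrt{F_1}+\sqrt{F_2})^2.
\]
Merging $B$ and $B'$ costs $\omega_{BB'}=\frac{m(B)m(B')}{m(B)+m(B')}\Vert c_B-c_{B'}\Vert^2$. Consider a group with $k\ge2$ blocks, total mass $\bar m$, and contribution $V'$ to $V$. Summing over its pairs of blocks,
\[
\sum\big(m(B)+m(B')\big)\omega_{BB'}=\bar mV',\qquad\sum\big(m(B)+m(B')\big)=(k-1)\bar m.
\]
Some pair in this group therefore costs at most $V'/(k-1)$, and the cheapest merge over all groups costs at most $V/h$. A merge lowers $V$ by its cost and $h$ by one. By induction, $k$ merges cost at most the fraction $k/h$ of $V$, with the initial values of $V$ and $h$. Taking $k=K_2-K$, the output costs at most
\[
\min\{x^2,\ y^2+a(x+y)^2\},\qquad x=\sqrt{F_1},\quad y=\sqrt{F_2}.
\]

Suppose that both terms exceed $2\bar F$. Then $x>y$, and the two inequalities read
\[
x^2-2y^2>2a(x-y)(x+y),\qquad a(3y-x)(x+y)>y^2.
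\]
The second forces $3y>x$. Eliminating $a$ gives $(x^2-2y^2)(3y-x)>2y^2(x-y)$, that is, $(x-2y)^2(x+y)<0$. This is impossible, so the output costs at most $2\bar F$. The last assertions follow by letting $\eta$, and then $S$, tend to zero.
\end{proof}

\subsection{Combining the lemm\ae}

\begin{proposition}\label{prop:gap}
Let $T$ be as in Theorem \ref{thm:sdp}. For every $X$ there is $U\in\St$ with $\Vert X-XUU^t\Vert_F^2\le37\,\cR_X(T)$. If $T1=1$, one can take $U\in\Par$.
\end{proposition}

\begin{proof}
Suppose first that $T$ satisfies the assumptions of Lemma \ref{lem:minor} for some positive vector $p$, and that $\tr T\le K$. Take $z_i=x_i/p_i$ and $m_i=p_i^2$. Then
\[
\cR_X(T)=\frac12\sum_{i,j}T_{ij}p_ip_jD_{ij}^2.
\]
Moreover $F(G)=\Vert X-XUU^t\Vert_F^2$, where the columns of $U$ are the normalised restrictions of $p$ to the blocks of $G$. Lemmas \ref{lem:minor} and \ref{lem:merge}, with $S=\frac{37}2\cR_X(T)$, give the claim. This covers the case $T1=1$.

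In general we may assume that all $T_{ii}>0$, by passing to the limit from $(1-\epsilon)T+\epsilon\frac KnI$. The Perron vectors of the irreducible blocks of $T$ provide a positive vector $p$ such that $e=p-Tp$ is non-negative. For large $q$, the matrix
\[
T'=\begin{bmatrix}T&e/q\\ e^t/q&1-\langle e,p\rangle/q^2\end{bmatrix}
\]
satisfies the assumptions of Lemma \ref{lem:minor} with the vector $(p,q)$, and $\tr T'\le K+1$. Append a zero column to $X$. By the first case, there is a partition of the $n+1$ points into $K+1$ blocks of cost at most $37\cR_X(T)$.

Let $q\to\infty$ along a sequence on which this partition is constant. The cost of the block containing the new point tends to $\sum\Vert x_i\Vert^2$, summed over its other members. The $K$ remaining blocks define the columns of $U$, and those members correspond to zero rows.
\end{proof}

\subsection{Assembling the elements}

Applied to $X=A^{1/2}$, Proposition \ref{prop:gap} shows that
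\[
\min_U\big\langle A,\ I-UU^t-37(I-T)\big\rangle\le0
\]
for every $A\succeq0$ of trace one. The convex hull of the matrices $UU^t$ is compact. By the minimax theorem, one point of this hull satisfies the inequality for all $A$ simultaneously. This is \eqref{eq:main}, for $\St$ and for $\Par$ alike.

It remains to analyse Section \ref{sec:mw}. We have $1\le\langle A_s,L\rangle\le1+\eta$, so Lemmas \ref{lem:minor} and \ref{lem:merge} give $\langle A_s,I-U_sU_s^t\rangle\le b$. The three terms of $A_s$ are positive semidefinite, whence
\[
\langle W_s,Y_s\rangle\le b,\qquad\theta\Vert Y_s\Vert\le\theta\tr Y_s\le\eta,\qquad\langle N,I-U_sU_s^t\rangle\le\frac1{2n}.
\]
The kernel of $L$ is spanned by the indicators of the connected components of the graph $\{T_{ij}>0\}$. Columns of $N$ from different components are at squared distance at least $2/n$, so a block meeting two components would cost at least $1/n$. The third inequality excludes this, and hence $I-U_sU_s^t$ vanishes on $\ker L$.

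On the range of $L$, the second inequality gives $e^{\theta Y_s}\preceq I+(1+\eta)\theta Y_s$. By the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$,
\[
\tr\exp\Big(\theta\sum_{s\le J}Y_s\Big)\le n\prod_{s\le J}\big(1+(1+\eta)\theta\langle W_s,Y_s\rangle\big)\le n\,e^{(1+\eta)\theta bJ}.
\]
Therefore $\Vert\frac1J\sum_sY_s\Vert\le(1+\eta)b+\frac{\log n}{\theta J}\le(1+2\eta)b$, which means that
\[
\frac1J\sum_s(I-U_sU_s^t)\preceq37(1+\eta)^2(1+2\eta)(I-T).
\]
The choice $\eta=\epsilon/200$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:stat}}

Write $\lesssim$ for inequalities up to a universal constant. For $T\in\PW$,
\begin{equation}\label{eq:dev}
\cR_X(T)-\sigma^2d(n-K)-\cR_M(T)=2\langle M(I-T),E\rangle+\langle E^tE-\sigma^2dI,I-T\rangle.
\end{equation}
We show that, with probability at least $1-e^{-u}$ and uniformly in $T$, the absolute value of \eqref{eq:dev} is
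\begin{equation}\label{eq:target}
\lesssim\sigma\sqrt{ur\,\cR_M(T)}+\sigma^2ur.
\end{equation}
Only one of the next two subsections is needed, according to which term attains the minimum defining $r$.

\subsection{Control through operator norms}

Let $H$ project on the leading $\min(2K,d)$ left singular vectors of $M$, and put $M'=(I-H)M$. Let $\kappa^2$ be the sum of the squared singular values of $M$ beyond the $K$th. Then $\Vert M'\Vert_F\le\kappa$ and $\Vert M'\Vert\le\kappa/\sqrt K$. Since $0\preceq T\preceq I$ and $\tr T=K$, both $\kappa^2$ and $\Vert M(I-T)\Vert_F^2$ are at most $\cR_M(T)$.

We use the Gaussian and $\chi^2$ tail bounds, Chevet's inequality and the concentration of Wishart matrices \cite{Ver}. They show that, with probability at least $1-e^{-u}$,
\begin{gather*}
\Vert HE\Vert_F\lesssim\sigma\sqrt{uKn},\qquad|\langle M',E\rangle|\lesssim\sigma\kappa\sqrt u,\qquad\Vert M'^tE\Vert\lesssim\sigma\big(\Vert M'\Vert_F+\sqrt{un}\,\Vert M'\Vert\big),\\
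|\tr(E^tE-\sigma^2dI)|\lesssim\sigma^2u\sqrt{nd},\qquad\Vert E^tE-\sigma^2dI\Vert\lesssim\sigma^2u(n+\sqrt{nd}).
\end{gather*}
As $T$ has nuclear norm $K$, the last term of \eqref{eq:dev} has absolute value $\lesssim\sigma^2uK(n+\sqrt{nd})$. For the other term,
\[
|\langle M(I-T),E\rangle|\le\Vert M(I-T)\Vert_F\Vert HE\Vert_F+|\langle M',E\rangle|+K\Vert M'^tE\Vert\lesssim\sigma\sqrt{uKn\,\cR_M(T)}.
\]

\subsection{Control through pairwise distances}

Let $M_i$ be the columns of $M$. By the same tail bounds and a union bound, with probability at least $1-e^{-u}$, all $i\ne j$ satisfy
\[
\Big|\Vert x_i-x_j\Vert^2-2\sigma^2d-\Vert M_i-M_j\Vert^2\Big|\lesssim\sigma\sqrt{u\log n}\,\Vert M_i-M_j\Vert+\sigma^2u\big(\log n+\sqrt{d\log n}\big).
\]
Now $\cR_X(T)=\frac12\sum_{i\ne j}T_{ij}\Vert x_i-x_j\Vert^2$, likewise for $M$, and $\sum_{i\ne j}T_{ij}=n-K$. Summing with weights $T_{ij}/2$ and applying the Cauchy--Schwarz inequality gives \eqref{eq:target}.

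\subsection{End of the proof}

If $y,\beta\ge0$ and $|x-y|\le2\beta\sqrt y+\beta^2$, then $|\sqrt{x_+}-\sqrt y|\le3\beta$. Thus \eqref{eq:target} implies \eqref{eq:ci}. For $U\in\Par$ we have $\cR_X(\hat T)\le\cR_X(UU^t)$, and two applications of \eqref{eq:ci} give
\[
\sqrt{\cR_M(\hat T)}\le\Vert M-MUU^t\Vert_F+2C\sigma\sqrt{ur}.
\]
Finally, $\mathbb E[I-\hat U\hat U^t\mid X]\preceq38(I-\hat T)$ by Theorem \ref{thm:sdp}. Taking the scalar product with $M^tM$ proves \eqref{eq:oracle}. \qed

\section{Proof of Theorem \ref{thm:gap}}

Put $\delta=(\lambda_1+\dots+\lambda_K)/\lambda_{K+1}$. Let $P$ and $\cE$ act on Hilbert-valued functions coordinate by coordinate, summing the energies. If $\Psi$ is an $\ell$-Lipschitz map from $\R^K$ to a Hilbert space, then
\begin{equation}\label{eq:lip}
\Vert(I-P)(\Psi\circ v)\Vert^2\le\frac{\cE(\Psi\circ v)}{\lambda_{K+1}}\le\frac{\ell^2\,\cE(v)}{\lambda_{K+1}}=\ell^2\delta.
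\end{equation}
Let $\nu$ be the image of $m$ under $v$. It is a finite measure with compact support, and $\int aa^t\,\nu(da)=I_K$.

\subsection{Control of the correlations}

Define $\Psi:\R^K\to L^2(\R_+;\R^{K\times K})$ by $\Psi(a)(s)=\sqrt2\,e^{-s\Vert a\Vert^2}aa^t$. With the convention $0/0=0$,
\[
\langle\Psi(a),\Psi(b)\rangle=\frac{2\langle a,b\rangle^2}{\Vert a\Vert^2+\Vert b\Vert^2},\qquad\Vert\Psi(a)-\Psi(b)\Vert^2=\frac{\Vert a-b\Vert^2\Vert a+b\Vert^2}{\Vert a\Vert^2+\Vert b\Vert^2}\le2\Vert a-b\Vert^2.
\]
We have
\[
\Vert\Psi\circ v\Vert^2=K=\iint\langle a,b\rangle^2\,d\nu\,d\nu,\qquad\Vert P(\Psi\circ v)\Vert^2=\iint\langle a,b\rangle\langle\Psi(a),\Psi(b)\rangle\,d\nu\,d\nu.
\]
Subtracting and using \eqref{eq:lip}, we obtain
\begin{equation}\label{eq:corr}
\iint\langle a,b\rangle^2\,\frac{\Vert a-b\Vert^2}{\Vert a\Vert^2+\Vert b\Vert^2}\,\nu(da)\nu(db)\le2\delta.
\end{equation}
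In words, two points of the embedding tend to be either nearly orthogonal or nearly equal.

For $a\ne0$, let $\pi(a,db)=\langle a,b\rangle^2\Vert a\Vert^{-2}\nu(db)$, and let $\pi(0,db)=\Vert b\Vert^2\nu(db)/K$. These are probability measures, and
\begin{equation}\label{eq:dom}
\pi(a,db)\le\Vert b\Vert^2\nu(db),\qquad\int\Vert b\Vert^2\nu(db)=K.
\end{equation}
If $\Vert b\Vert\le2\Vert a\Vert$, then $\Vert a\Vert^2+\Vert b\Vert^2\le5\Vert a\Vert^2$. Otherwise $\Vert a\Vert^2+\Vert b\Vert^2\le5\Vert a-b\Vert^2$. In both cases
\[
\min(\Vert a\Vert^2,\Vert a-b\Vert^2)\le\frac{5\Vert a\Vert^2\Vert a-b\Vert^2}{\Vert a\Vert^2+\Vert b\Vert^2},
\]
and \eqref{eq:corr} gives
\begin{equation}\label{eq:frac}
\iint\min(\Vert a\Vert^2,\Vert a-b\Vert^2)\,\pi(a,db)\nu(da)\le10\delta.
\end{equation}

\subsection{Rounding with an extra centre at the origin}

Let $a\mapsto\bar a$ be a measurable map on the support of $\nu$, with finitely many values, such that $\Vert\bar a-a\Vert\le\epsilon$. For a graph, take the identity. Consider the atoms of the image of $\nu$, with their masses, together with one extra point at the origin, of mass $Q$.

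Let $(\rho,\Lambda)$ be admissible for these points. Write $\rho(a)$ for the radius of $\bar a$ and $\rho_0$ for that of the extra point. For $\nu$-almost all $a$ and $b$,
\[
\rho(a)^2\le\gamma^2\min(\Vert\bar a\Vert^2,\Vert\bar a-\bar b\Vert^2)+\big(\rho(a)^2-\gamma^2\Vert\bar a-\bar b\Vert^2\big)_++\big(\rho(a)^2-\gamma^2\Vert\bar a\Vert^2\big)_+.
\]
Integrate against $\pi(a,db)\nu(da)$ and add $Q\rho_0^2$ to both sides. By \eqref{eq:frac}, the first term contributes at most $S=10\gamma^2\delta+O(\epsilon)$, uniformly in $Q$. By \eqref{eq:dom} and the bound on the load of $\bar b$, the second contributes at most $\Lambda K$. The third, together with $Q\rho_0^2$, is the load of the origin. Hence
\[
\int\rho(a)^2\nu(da)+Q\rho_0^2\le S+\Lambda(K+1).
\]

Lemma \ref{lem:merge} provides $K+1$ centres of total cost at most $2S$; this is trivial if there are at most $K+1$ points. One centre is within $\sqrt{2S/Q}$ of the origin, and all lie in a fixed bounded set. Let $Q\to\infty$ and $\epsilon\to0$, and extract a convergent subsequence. We obtain $c_1,\dots,c_K\in\R^K$ such that
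\begin{equation}\label{eq:origin}
\int\operatorname{dist}\big(v,\{0,c_1,\dots,c_K\}\big)^2dm\le\xi:=125\,\delta.
\end{equation}

\subsection{End of the proof}

It remains to remove the origin. Suppose first that $\xi>1/2$. The Voronoi partition of \eqref{eq:origin} costs at most $\xi$. If it has $K+1$ blocks of positive mass, merge two of them. This subtracts a rank one projector from $\Pi_G$, so it increases \eqref{eq:speccost} by at most $1<2\xi$. The resulting cost is at most $375\,\delta$.

Suppose now that $\xi\le1/2$. Let $h=\operatorname{dist}(v,\{c_1,\dots,c_K\})$ and $Z=\{\Vert v\Vert<h\}$. By \eqref{eq:origin}, both $\int_Z\Vert v\Vert^2dm$ and $\Vert h1_{Z^c}\Vert^2$ are at most $\xi$. The Cauchy--Schwarz inequality gives
\[
\Vert P(h1_Z)\Vert^2=\Big\Vert\int_Zhv\,dm\Big\Vert^2\le\tfrac12\Vert h1_Z\Vert^2.
\]
Since $h$ is a $1$-Lipschitz function of $v$, inequality \eqref{eq:lip} yields
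\[
\tfrac1{\sqrt2}\Vert h1_Z\Vert\le\Vert(I-P)(h1_Z)\Vert\le\Vert(I-P)h\Vert+\Vert h1_{Z^c}\Vert\le\sqrt\delta+\sqrt\xi.
\]
The Voronoi partition of $c_1,\dots,c_K$ therefore costs at most
\[
\Vert h\Vert^2\le\big(125+2(1+\sqrt{125})^2\big)\delta\le425\,\delta.
\]

In both cases we may refine the partition to exactly $K$ blocks of positive mass without increasing its cost. Then $P$ and $\Pi_G$ both have rank $K$, so $\Vert P-\Pi_G\Vert_F^2=2\tr(P(I-\Pi_G))$. \qed

\section{Proof of Theorem \ref{thm:ratio}}

Let $L$ be the non-negative operator associated with $\cE$, and let $H_s=e^{-sL}$. Under our assumptions, bounded functions $f$ and Lipschitz functions $g$ satisfy
\begin{equation}\label{eq:BL}
2s\Vert\nabla H_sf\Vert^2\le H_s(f^2)-(H_sf)^2\quad\text{pointwise},\qquad\Vert g-H_sg\Vert_1\le\sqrt{2s}\,\Vert\nabla g\Vert_1.
\end{equation}
These are the reverse Poincar\'e inequality and its dual form, used by Ledoux to prove Buser's inequality \cite{Led}; see also \cite{Mil}, which includes convex boundaries.

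\subsection{Control of the heat lost by a set}

For $B\subset\Omega$, put $\beta_B(s)=\langle1_B,(I-H_s)1_B\rangle=\frac12\Vert1_B-H_s1_B\Vert_1$. We claim that
\begin{equation}\label{eq:sub}
\beta_B(s')\le8\sqrt{s'/s}\ \beta_B(s)\qquad\text{for }s'\ge s>0.
\end{equation}
Let $f=H_s1_B$ and $g=\min(1,(2f-\frac12)_+)$. Then $|g-1_B|\le2|f-1_B|$, so $\Vert g-1_B\Vert_1\le4\beta_B(s)$. The set $\{\frac14\le f\le\frac34\}$ has mass at most $4\Vert f-1_B\Vert_1=8\beta_B(s)$. Outside it $\nabla g=0$, and on it $\Vert\nabla g\Vert\le2/\sqrt{8s}$ by the first part of \eqref{eq:BL}. The second part now gives
\[
2\beta_B(s')\le2\Vert g-1_B\Vert_1+\Vert g-H_{s'}g\Vert_1\le8\beta_B(s)+8\sqrt{s'/s}\,\beta_B(s),
\]
which proves \eqref{eq:sub}.

\subsection{End of the proof}

Let $G$ be given by Theorem \ref{thm:gap}, and keep the notation $\delta$. It is positive because $\Omega$ is connected and $K\ge2$. Put
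\[
\beta(s)=\sum_{B\in G}\frac{\beta_B(s)}{m(B)}=\tr\big(\Pi_G(I-H_s)\big),
\]
and choose $s=1/\lambda_{K+1}$, $s'=1/\lambda_K$ and $q=s'/s$.

We have $I-H_s\preceq sLP+(I-P)$, and $\tr(\Pi_G(I-P))=\tr(P(I-\Pi_G))\le425\,\delta$. Hence $\beta(s)\le426\,\delta$. On the other hand, $I-H_{s'}\succeq\frac12s'LP$ and $s'LP\preceq P$, so that
\[
2\beta(s')\ge\tr(s'LP)-\tr\big(P(I-\Pi_G)\big)\ge(q-425)\,\delta.
\]
By \eqref{eq:sub}, $q-425\le16\cdot426\sqrt q$. Thus $\sqrt q\le6817$, and $\lambda_{K+1}/\lambda_K=q\le5\cdot10^7$. \qed

\end{document}
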